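\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\L}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{condS}{Condition (S)}
\newtheorem*{condU}{Growth Condition (U$_\Psi$)}
\newtheorem*{condL}{Condition (L)}
\newtheorem*{superlin}{Superlinearity}
\numberwithin{equation}{section}

\begin{document}
\title{Uniform bounds for the value function and the optimal controls of a discontinuous, non-convex Bolza problem with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
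\maketitle

\begin{abstract}
We consider the stochastic Bolza problem
\[
\min\ \E\Big[\int_t^T\L(s,y,u)\,ds+g(y(T))\Big],\qquad dy=b(y,u)\,ds+\sqrt{2\eps}\,\sigma(y,u)\,dW,
\]
where $\L,b,\sigma$ and $g$ are only Borel in the state and in the control, $g$ is bounded and $\sigma$ is nondegenerate. The Lagrangian satisfies a Lipschitz condition in time and grows at least linearly, and every velocity $v$ is available at a cost of at most $\Psi(|v|)$. We prove that, away from the final time, the value function is Lipschitz in time, uniformly for $0<\eps\le1$, provided that
\[
\int_1^{\infty}\frac{\log\Psi(r)}{r^2}\,dr<+\infty .
\]
This condition has no deterministic counterpart, and we show that it is optimal. If $\L$ is also superlinear, the value function is uniformly Lipschitz in the state at distances larger than $\eps$. If $\L$ grows at least quadratically and $\sigma$ is a Lipschitz function of the state alone, the Lipschitz bound holds at all distances and the optimal controls are bounded independently of $\eps$. These results give a Lipschitz regularizing effect for viscous Hamilton--Jacobi--Bellman equations that depends neither on the viscosity nor on any spatial regularity of the Hamiltonian.
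\end{abstract}

\section{Introduction}

In deterministic optimal control, boundedness of the optimal controls and Lipschitz continuity of the value function require no regularity of the Lagrangian in the state. For autonomous problems this emerged from the work of Clarke -- Vinter \cite{CV}, Ambrosio -- Ascenzi -- Buttazzo \cite{AAB} and Dal Maso -- Frankowska \cite{DMF}. Bettiol -- Mariconda \cite{BM} obtained bounds that are uniform in the initial data for nonautonomous Borel Lagrangians, under a Lipschitz condition in time, called (S), and the slow growth condition of Clarke \cite{Clarke}.

All these results rest on reparametrization: a path may be travelled at a different speed without visiting any new state. This tool disappears in the presence of noise, however small, because a change of time alters the quadratic variation. We ask whether the conclusions survive for the problem
\begin{equation}\tag{P$^\eps_{t,x}$}
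\min J_t(y,u):=\E\Big[\int_t^T\L(s,y(s),u(s))\,ds+g(y(T))\Big]
\end{equation}
\textbf{subject to}
\begin{equation}\tag{D}\label{D}
dy=b(y,u)\,ds+\sqrt{2\eps}\,\sigma(y,u)\,dW,\qquad y(t)=x,
\end{equation}
with constants independent of $\eps\in(0,1]$. The value function $V_\eps$ formally solves
\[
\partial_tV+\inf_u\big\{\eps\tr(\sigma\sigma^{\top}\nabla^2V)+b\cdot\nabla V+\L\big\}=0,\qquad V(T,\cdot)=g .
\]
Since $g$ is only bounded, the question is that of a regularizing effect for this equation. The earlier results known to us are of three kinds.
\begin{itemize}
\item \emph{Lipschitz bounds uniform in the viscosity.} These come from Bernstein's method, and need a Hamiltonian that is independent of the state or Lipschitz in it: see Lions \cite{Lions}, Benachour -- Ben-Artzi -- Lauren\c cot \cite{BBL} and Armstrong -- Tran \cite{AT}. The parabolic estimate of \cite{AT} starts from Lipschitz data. For symmetric heat kernels, which correspond to purely quadratic Hamiltonians, the logarithmic time derivative is estimated in \cite[\S4.3]{LY}.
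\item \emph{Rough coefficients and a fixed viscosity.} Ley -- Nguyen \cite{LN} and Cirant -- Goffi \cite{CG} prove Lipschitz bounds on the torus. Criens \cite{Criens} and de Feo \cite{dF} study control problems with measurable data. The estimates depend on the ellipticity constant, which here is of order $\eps$.
\item \emph{Rough coefficients and an arbitrary viscosity.} Cannarsa -- Cardaliaguet \cite{CC} and Cardaliaguet -- Silvestre \cite{CS} obtain H\"older bounds for superquadratic Hamiltonians.
\end{itemize}

Our main result, Theorem~\ref{th:time}, states that the functions $V_\eps$ are equi-Lipschitz in time away from $T$. All the data, including the controlled diffusion matrix, are only Borel in $(y,u)$, and nothing is assumed to be convex. From below we need just linear growth. From above we need the cost $\Psi(r)$ of moving at speed $r$ to satisfy $\int^\infty r^{-2}\log\Psi(r)\,dr<+\infty$. Without noise, local boundedness is enough. Nevertheless, Theorem~\ref{th:sharp} shows that the integral condition is the exact threshold, even for autonomous Lagrangians and Brownian noise.

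Estimates in the state follow. For superlinear Lagrangians, Theorem~\ref{th:space} gives $|V_\eps(t,x)-V_\eps(t,x')|\le C(|x-x'|+\eps)$. For Lagrangians of at least quadratic growth and a regular diffusion matrix, Theorem~\ref{th:control} removes the term $\eps$ and bounds the optimal controls uniformly in $(t,x,\eps)$. This is the stochastic counterpart of \cite[Theorem 4.1]{BM}.

In the proof, the Du Bois-Reymond condition is replaced by the fact that a time difference quotient of $V_\eps$ can hardly decrease, in the mean, along an almost optimal trajectory. This is a probabilistic form of the adjoint method of Evans \cite{Evans}, which is applied to spatial differences in \cite{CG}. The new step is to show that the quotient cannot stay close to a large maximum. Otherwise the supremum of $V_\eps$ over a cube of side much smaller than $\eps$, followed along the trajectory, would grow by more than the oscillation of $V_\eps$.

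Unlike \cite{BM}, we do not treat state constraints or unbounded final costs. We also leave open whether the integral condition can be dropped for superlinear Lagrangians.

\section{Preliminaries}
\subsection{Basic setting and notation}

\begin{basicass} Let $T>0$, $0<\eps\le 1$ and $n,m\ge1$.
\begin{itemize}
\item The maps $b:\R^n\times\R^m\to\R^n$ and $\sigma:\R^n\times\R^m\to\R^{n\times n}$ are Borel and, for some $\theta,\nu>0$,
\[
|b(y,u)|\le\theta(1+|u|),\qquad \nu\,\mathrm{Id}\le\sigma\sigma^\top(y,u)\le \mathrm{Id}.
\]
\item The \textbf{Lagrangian} $\L:[0,T]\times\R^n\times\R^m\to\R\cup\{+\infty\}$ is Borel. Control constraints are expressed by the value $+\infty$.
\item \textbf{(Linear growth from below)} $\L(s,y,u)\ge\alpha(1+|u|)$ for some $\alpha>0$.
\item The \textbf{final cost} $g:\R^n\to\R$ is Borel and bounded.
\end{itemize}
\end{basicass}

A bound $\L\ge\alpha|u|-d$ is reduced to the one above by adding a constant to $\L$. Notice that $|b|\le(\theta/\alpha)\L$.

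A \textbf{pair} $(y,u)$ on $[t,t']$ starting from $x$ is a weak solution of \eqref{D} on some filtered probability space, with $u$ progressively measurable and $\int_t^{t'}|u|\,ds<+\infty$ a.s. The \textbf{value function} $V(t,x)=V_\eps(t,x)$ is the infimum of $J_t$ over the pairs on $[t,T]$ starting from $x$. Such a pair is \textbf{$\eta$-optimal} if $J_t(y,u)\le V(t,x)+\eta$. The existence of optimal pairs is never assumed. The Lebesgue measure of a set $F$ is denoted by $|F|$.

\subsection{Condition (S)}

\begin{condS} There are $\kappa\ge0$ and a nonnegative $\gamma\in L^1(0,T)$ such that, for all $s,s',y,u$,
\[
\L(s',y,u)\le(1+\kappa|s'-s|)\,\L(s,y,u)+\Big|\int_s^{s'}\gamma\Big|.
\]
\end{condS}

Autonomous Lagrangians satisfy (S). For real valued $\L$, it follows from the condition of the same name in \cite{BM}, by Gronwall's lemma and the linear growth.

\section{Growth conditions}
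\subsection{Growth from above and from below}

Let $\Psi:[0,+\infty)\to[1,+\infty)$ be nondecreasing.

\begin{condU} There is a Borel map $\hat u:\R^n\times\R^n\to\R^m$ such that, for all $s,y,v$,
\[
b(y,\hat u(y,v))=v,\qquad \L(s,y,\hat u(y,v))\le\Psi(|v|).
\]
\end{condU}

\begin{condL} $\displaystyle\int_1^\infty\frac{\log\Psi(r)}{r^2}\,dr<+\infty$.
\end{condL}

\begin{superlin} $\L(s,y,u)\ge\Theta(|u|)$, where $\Theta(r)/r\to+\infty$ as $r\to+\infty$.
\end{superlin}

\begin{remark} If $b(y,u)=u$, then (U$_\Psi$) reads $\L\le\Psi(|u|)$. Condition (L) allows every polynomial, as well as $\Psi(r)=\exp(r^\beta)$ with $0<\beta<1$. No relation between the lower and the upper growth is imposed. In particular the slowly growing Lagrangians $\sqrt{1+|u|^2}$ and $|u|-\sqrt{|u|}$ of \cite{BM} are included, and they may be multiplied by any Borel function of $(y,u)$ lying between two positive constants.
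\end{remark}

From now on (S) and (U$_\Psi$) are in force. We call $n$, $T$, $\theta$, $\nu$, $\alpha$, $\kappa$, $\|\gamma\|_1$, $\sup|g|$ and $\Psi$ the \textbf{data}. Unless otherwise stated, $C$ denotes a constant that depends only on the data, and hence not on $\eps$.

\subsection{Dynamic programming}

Stochastic equations with bounded Borel coefficients and a uniformly nondegenerate diffusion have weak solutions \cite[\S2.6]{Kbook}. The feedback $\hat u(y,0)$ thus gives
\[
|V|\le B:=\sup|g|+T\Psi(0).
\]
We use the dynamic programming principle for the weak formulation with Borel coefficients \cite{ET,DPT}, in the following form. The function $V$ is universally measurable. Let $(y,u)$ be a pair on $[t,t']$ starting from $x$. Let $\vartheta\le t'$ be a constant time, or the minimum of a constant time and the first time at which $y$ hits a closed set. Then
\begin{equation}\label{DP}
V(t,x)\le\E\Big[\int_t^\vartheta\L\,ds+V(\vartheta,y(\vartheta))\Big]\le J_t(y,u),
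\end{equation}
where the second inequality concerns the case $t'=T$.

\section{Two lemmas on nondegenerate processes}

Let $\mathcal M(X):=\inf\{\tr(AX):\nu\,\mathrm{Id}\le A\le \mathrm{Id}\}$. We recall three known facts.
\begin{itemize}
\item[(F1)] Let $f\in C_c^\infty((0,1)\times\R^n)$ with $0\le f\le1$. The bounded solution of $\partial_s\psi+\mathcal M(\nabla^2\psi)=-f$ that vanishes for $s\ge1$ is nonnegative and of class $C^{1,2}$, and $|\nabla\psi|\le C_0(n,\nu)$ for $s\ge0$. This follows from the interior estimates for concave equations \cite{Wang}.
\item[(F2)] If moreover $f=1$ on a subset of $(0,1)\times[0,1]^n$ of measure at least $\mu>0$, then $\psi(0,\cdot)\ge c(n,\nu,\mu)>0$ on $[0,1]^n$. This is the Krylov--Safonov lower bound for supersolutions with a source term \cite{K12}.
\item[(F3)] Consider an It\^o process with drift bounded by $1$ and diffusion matrix between $2\nu\,\mathrm{Id}$ and $2\,\mathrm{Id}$, starting in a ball of radius $R$. It hits a given closed subset of that ball, of measure at least $\mu$, within unit time with probability at least $c(n,\nu,R,\mu)>0$ \cite{KS}.
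\end{itemize}

Along an almost optimal trajectory, only the mean of the integral of the drift is under control. The first lemma says that this is enough to explore small cylinders. The use of a gradient bound to neglect the drift is close in spirit to Savin \cite{Savin}.

\begin{lemma}[\textbf{Occupation of a cylinder}]\label{lem:occ}
There are $c_0,C_0>0$, depending only on $n$ and $\nu$, with the following property. Let $dy=a\,ds+\sqrt{2\eps}\,\sigma\,dW$, with $a,\sigma$ progressively measurable and $\nu\,\mathrm{Id}\le\sigma\sigma^\top\le\mathrm{Id}$. Let $I$ be a cube of side $r$, let $\tau=r^2/\eps$, and let $F$ be a universally measurable subset of $[t,t+\tau]\times I$ with $|F|\ge\tau|I|/12$. If $\Gamma$ is an event known at time $t$ on which $y(t)\in I$, then
\[
c_0\,\tau\,\P(\Gamma)\le\E\Big[\one_\Gamma\int_t^{t+\tau}\Big(\one_F(s,y(s))+C_0\frac{\tau}{r}|a(s)|\Big)ds\Big].
\]
\end{lemma}

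\begin{proof}
By translation and scaling, assume that $t=0$, $r=\tau=\eps=1$ and $I=[0,1]^n$. Take a compact set $F'\subset F\cap\{0<s<1\}$ with $|F'|\ge1/24$. Take $f$ and $\psi$ as in (F1), with $f=1$ on $F'$. Since $\partial_s\psi+\tr(\sigma\sigma^\top\nabla^2\psi)\ge-f$, (F2) and It\^o's formula give
\[
c_0\P(\Gamma)\le\E[\one_\Gamma\psi(0,y(0))]\le\E\Big[\one_\Gamma\int_0^1\big(f(s,y(s))+C_0|a(s)|\big)ds\Big].
\]
Let $f$ tend pointwise to $\one_{F'}$.
\end{proof}

For $h>0$ and $s\le T-h$ we set
\[
V^h(s,y):=\frac1h\int_0^hV(s+\rho,y)\,d\rho,\qquad V^0:=V.
\]

\begin{lemma}[\textbf{Steering to a set of positive density}]\label{lem:steer}
Let $h\ge0$, $\delta>0$ and $s+\delta+h\le T$. Assume that $V^h$ is $M$-Lipschitz in time on $[s,s+\delta]\times\R^n$. Let $K>0$, let $I$ be a cube of side $r\ge\eps/K$, and let $F\subset I$ be measurable with $|F|\ge|I|/2$. Then, for all $x\in\R^n$,
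\[
V^h(s,x)\le\sup_FV^h(s,\cdot)+C(n,\nu)\,\frac{M+\Psi(K)+B/\delta}{K}\,\big(\dist(x,I)+r\big).
\]
\end{lemma}

\begin{proof}
Take a compact set $F'\subset F$ with $|F'|\ge|I|/3$. Divide $I$ into equal cubes with side between $\eps/(2K)$ and $\eps/K$. The set $F'$ fills at least one third of one of them; let $z$ be its centre. Set $v(y)=-K(y-z)/|y-z|$ and $v(z)=0$. Let $y$ solve \eqref{D} on $[0,+\infty)$ with the feedback $\hat u(y,v(y))$ and $y(0)=x$, and let $\vartheta$ be its hitting time of $F'$. We claim that
\begin{equation}\label{hit}
\E\vartheta\le C(n,\nu)\,\frac{|x-z|+\eps/K}{K}.
\end{equation}

Measuring lengths in units $\eps/K$ and times in units $\eps/K^2$, we may assume that $\eps=K=1$ and $z=0$. Let $\ell(y)=\sqrt{1+|y|^2}$. The drift of $\ell(y(\cdot))$ is at most
\[
\frac{n-|y|}{\ell(y)}\le-\frac12+(n+1)\one_{\{|y|\le R\}},\qquad R:=2n+1 .
\]
Hence $\E\vartheta\le2\ell(x)+2(n+1)\,\E\int_0^\vartheta\one_{\{|y|\le R\}}$. By (F3), whenever $|y|\le R$ the process hits $F'$ within unit time with conditional probability at least $c(n,\nu)$. The last expectation is therefore at most $1/c(n,\nu)$, and \eqref{hit} follows.

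The dynamics does not depend on time, so the same process may be started at any time $s+\rho$ with $0\le\rho\le h$. Apply \eqref{DP} and average in $\rho$. With $\vartheta'=\min\{\vartheta,\delta\}$ we get
\begin{align*}
V^h(s,x)&\le\E V^h(s+\vartheta',y(\vartheta'))+\Psi(K)\E\vartheta\\
&\le\sup_FV^h(s,\cdot)+2B\,\P(\vartheta>\delta)+(M+\Psi(K))\E\vartheta .
\end{align*}
Markov's inequality and \eqref{hit} give the conclusion.
\end{proof}

\section{Lipschitz continuity of the value function}
\subsection{The time variable}

\begin{theorem}[\textbf{Equi-Lipschitz continuity in time}]\label{th:time}
Assume (S), (U$_\Psi$) and (L), and let $T'<T$. There is $C$, depending only on the data and on $T'$, such that
\[
|V_\eps(t,x)-V_\eps(t',x)|\le C|t-t'|
\]
for all $t,t'\in[0,T']$, $x\in\R^n$ and $\eps\in(0,1]$.
\end{theorem}

For a fixed $h\in(0,1]$ with $h<T$ we set
\[
D(s,y):=\frac{V(s+h,y)-V(s,y)}h,\qquad M(t):=\sup_{[0,t]\times\R^n}|D|\qquad(s,t\le T-h).
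\]
Then $M(t)\le2B/h$, and $V^h(\cdot,y)$ is a primitive of $D(\cdot,y)$. The theorem follows by iterating the next estimate, which does not use (L).

\begin{lemma}[\textbf{Decay of large difference quotients}]\label{lem:decay}
There is $\lambda\in(0,1/2]$, depending only on the data, such that, whenever $0<\delta\le1$ and $t+2\delta\le T-h$,
\[
M(t)\le\max\big\{K+\Psi(K),\ (1-\lambda)M(t+2\delta)\big\},\qquad K:=\frac1{\lambda^2\delta}.
\]
\end{lemma}

\begin{proof}
In this proof the constants $C$ do not depend on $\lambda$, $\delta$ or $h$. Write $M=M(t+2\delta)$ and suppose that the estimate fails. Then $M\ge K+\Psi(K)$, and there are $t_0\le t$, $x\in\R^n$ and a sign $\varsigma\in\{1,-1\}$ with
\[
\varsigma D(t_0,x)>(1-\lambda)M .
\]

\emph{Step 1: a process along which $\varsigma D$ stays large.} Suppose that $\varsigma=1$, and take an $h$-optimal pair $(y,u)$ for $(t_0,x)$. Its expected running cost is at most $2B+1$. We apply \eqref{DP} to this pair, and to the same pair delayed by $h$. For $s\in[t_0,t_0+\delta]$ this gives
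\begin{align*}
V(t_0,x)+h&\ge\E\Big[\int_{t_0}^s\L(\rho,y(\rho),u(\rho))\,d\rho+V(s,y(s))\Big],\\
V(t_0+h,x)&\le\E\Big[\int_{t_0}^s\L(\rho+h,y(\rho),u(\rho))\,d\rho+V(s+h,y(s))\Big].
\end{align*}
By (S), the expectation of the second integral exceeds that of the first by at most $h(\kappa(2B+1)+\|\gamma\|_1)$. With $a:=b(y,u)$, we obtain
\begin{equation}\label{mart}
\varsigma D(t_0,x)\le\E\,\varsigma D(s,y(s))+C,\qquad\E\int_{t_0}^{t_0+\delta}|a|\le C .
\end{equation}
If $\varsigma=-1$, we take an $h$-optimal pair for $(t_0+h,x)$ and advance it by $h$. The same computation gives \eqref{mart}.

Let $\mathcal B:=\{\varsigma D<M/2\}$. Since $M-\varsigma D\ge0$ and $M\ge K\ge1/\lambda$, Markov's inequality yields
\begin{equation}\label{rare}
\P\big((s,y(s))\in\mathcal B\big)\le\frac{2(\lambda M+C)}M\le C\lambda\qquad(t_0\le s\le t_0+\delta).
\end{equation}

\emph{Step 2: most of the cells met by the process are good.} Set
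\[
N:=\Big\lceil\frac1{\lambda^2\eps\delta}\Big\rceil,\qquad\tau:=\frac\delta N,\qquad r:=\sqrt{\eps\tau},\qquad s_k:=t_0+k\tau,\qquad y_k:=y(s_k).
\]
Then $\lambda\eps\delta/2\le r\le\lambda\eps\delta$, so that
\begin{equation}\label{scales}
\frac\tau r=\frac r\eps\le\lambda\delta,\qquad\frac r\tau=\frac\eps r\le2\lambda K\le K .
\end{equation}
Partition $\R^n$ into cubes $I$ of side $r$. A cell $[s_k,s_{k+1}]\times I$ is called \emph{bad} if $\mathcal B$ fills at least $1/12$ of it, and \emph{good} otherwise. Let $p_k$ be the probability that $y_k$ lies in a cube $I$ for which $[s_k,s_{k+1}]\times I$ is bad. Apply Lemma~\ref{lem:occ} to each bad cell, with $\Gamma=\{y_k\in I\}$, and add the inequalities. By \eqref{mart}, \eqref{rare} and \eqref{scales},
\begin{equation}\label{few}
c_0\tau\sum_{k=0}^{N-1}p_k\le\E\int_{t_0}^{t_0+\delta}\Big(\one_{\mathcal B}(s,y(s))+C_0\frac\tau r|a|\Big)ds\le C\lambda\delta .
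\end{equation}

\emph{Step 3: the supremum over cubes.} Let $S_k(z)$ be the supremum of $V^h(s_k,\cdot)$ over the cube that contains $z$. The function $V^h$ is $M$-Lipschitz in time up to $t_0+2\delta$, and $\Psi(K)+B/\delta\le CM$. Lemma~\ref{lem:steer} therefore gives, with $P:=CM/K$ and $0\le k\le N$,
\begin{gather}
|S_k(z)-S_k(z')|\le P(|z-z'|+r),\label{Sspace}\\
0\le S_k(z)-\sup_FV^h(s_k,\cdot)\le Pr\quad\text{if }z\in I,\ F\subset I,\ |F|\ge|I|/2.\label{SF}
\end{gather}
By \eqref{scales} and the choice of $K$,
\begin{equation}\label{Psmall}
Pr\le C\lambda M\tau,\qquad P\le C\lambda M\delta .
\end{equation}

Let $[s_k,s_{k+1}]\times I$ be good. Let $F$ be the set of $z\in I$ such that $\mathcal B$ fills at most $1/6$ of the segment $[s_k,s_{k+1}]\times\{z\}$. Then $|F|\ge|I|/2$, and for $z\in F$
\[
\varsigma\big(V^h(s_{k+1},z)-V^h(s_k,z)\big)=\int_{s_k}^{s_{k+1}}\varsigma D(s,z)\,ds\ge\Big(\frac56\cdot\frac M2-\frac M6\Big)\tau=\frac{M\tau}4 .
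\]
Using \eqref{SF} with this same set $F$ at both times, we find
\begin{equation}\label{gain}
\varsigma\big(S_{k+1}(z)-S_k(z)\big)\ge\frac{M\tau}4-Pr\qquad(z\in I).
\end{equation}
On a bad cell the left side of \eqref{gain} is at least $-M\tau$.

\emph{Step 4: summation along the process.} We write
\[
S_N(y_N)-S_0(y_0)=\sum_{k=0}^{N-1}\big(S_{k+1}(y_k)-S_k(y_k)\big)+\sum_{k=0}^{N-1}\big(S_{k+1}(y_{k+1})-S_{k+1}(y_k)\big).
\]
By \eqref{few}, \eqref{Psmall} and \eqref{gain}, the expectation of $\varsigma$ times the first sum is at least $(1/4-C\lambda)M\delta$. Moreover
\[
\E|y_{k+1}-y_k|\le\E\int_{s_k}^{s_{k+1}}|a|+\sqrt{2n}\,r .
\]
By \eqref{mart}, \eqref{Sspace} and \eqref{Psmall}, the expected absolute value of the second sum is thus at most $CP(1+Nr)\le C\lambda M\delta$. Since $|S_k|\le B$, we conclude that
\[
\Big(\frac14-C\lambda\Big)M\delta\le2B .
\]
But $M\delta\ge K\delta=\lambda^{-2}$. This is a contradiction if $\lambda$ is small enough in terms of the data.
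\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
The function $\Psi_1(r):=r+\Psi(r)$ also satisfies (L). Let $q:=1/(1-\lambda)$ and, for large integers $k$,
\[
K_k:=\sup\{r\ge1:\Psi_1(2r)\le q^k\},\qquad\delta_k:=\frac1{\lambda^2K_k}.
\]
Then $\Psi_1(K_k)\le q^k$, and $K_k<r$ implies $k\log q<\log\Psi_1(2r)$. Hence
\[
\sum_k\frac1{K_k}=\int_1^\infty\#\{k:K_k<r\}\,\frac{dr}{r^2}\le\frac1{\log q}\int_1^\infty\frac{\log\Psi_1(2r)}{r^2}\,dr<+\infty .
\]
Choose $k_0$ such that $\sum_{k\ge k_0}\delta_k\le\min\{1,(T-T')/4\}$, and let $h\le\min\{1,(T-T')/2\}$. Apply Lemma~\ref{lem:decay} successively with $\delta_{k_0},\delta_{k_0+1},\dots$, starting from $t=T'$. After $j$ steps we have
\[
M(T')\le\max\{q^{k_0},\ 2Bq^{-j}/h\}.
\]
Letting $j\to+\infty$ gives $M(T')\le q^{k_0}$. This bound depends neither on $h$ nor on $\eps$.
\end{proof}

\subsection{The state variable}

\begin{theorem}[\textbf{Equi-Lipschitz continuity above the scale $\eps$}]\label{th:space}
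Assume (S), (U$_\Psi$), (L) and superlinearity, and let $T'<T$. There is $C$, depending only on the data, $\Theta$ and $T'$, such that
\[
|V_\eps(t,x)-V_\eps(t,x')|\le C(|x-x'|+\eps)
\]
for all $t\in[0,T']$, $x,x'\in\R^n$ and $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
Here the constants may also depend on $\Theta$ and $T'$. Let $T'<T_1<T_2<T$ be equally spaced. By Theorem~\ref{th:time}, $V$ is $C$-Lipschitz in time on $[0,T_2]$. Let $s\le T_1$ and $0<\lambda\le1$. Lemma~\ref{lem:steer}, with $h=0$, $\delta=T_2-T_1$ and $K=1/\lambda$, gives a constant $P_\lambda$ such that
\begin{equation}\label{steer2}
V(s,y)\le\sup_FV(s,\cdot)+P_\lambda\big(\dist(y,I)+\lambda\eps\big)
\end{equation}
whenever $I$ is a cube of side $\lambda\eps$, $F\subset I$ and $|F|\ge|I|/2$. Set
\[
\widetilde V(s,z):=\sup_y\{V(s,y)-P_1|y-z|\},\qquad v:=\widetilde V-V\in[0,2B].
\]
The function $\widetilde V$ is $C$-Lipschitz in time and $P_1$-Lipschitz in space. It is thus enough to prove that $v\le C\eps$ on $[0,T']\times\R^n$.

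\emph{Step 1: $v$ is small on half of each small cube.} By \eqref{steer2} with $\lambda=1$, the value $\widetilde V(s,z)$ exceeds by at most $P_1\eps$ the supremum of $V(s,\cdot)$ over the cube of side $\eps$ centred at $z$. A second application of \eqref{steer2} gives
\[
\sup_I\widetilde V(s,\cdot)\le\sup_FV(s,\cdot)+C_\lambda\eps
\]
for $I$ and $F$ as above. This inequality cannot hold for $F=\{z\in I:v(s,z)>2C_\lambda\eps\}$. Therefore
\begin{equation}\label{half}
|\{z\in I:v(s,z)\le2C_\lambda\eps\}|\ge|I|/2 .
\end{equation}

\emph{Step 2: the drift is small near a maximum of $v$.} Let $r=\lambda\eps$ and $\tau=r^2/\eps=\lambda r$, where $\lambda^2\le(T_1-T')/2$. Fix $t_0\le T'$ and set
\[
\kappa_0:=\frac{4B}{T_1-T'},\qquad v_*:=\sup\{v(s,y)-\kappa_0(s-t_0):\ t_0\le s\le T_1,\ y\in\R^n\}.
\]
We may assume that $v_*>\eps$. Choose $(t,x)$ at which the supremum is attained up to $r$. Then $\kappa_0(t-t_0)\le2B$, so $t+\tau\le T_1$, and
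\[
f:=v(t,x)+(1+\kappa_0)r-v\ge0\quad\text{on }[t,t+\tau]\times\R^n .
\]
Let $(y,u)$ be $r$-optimal for $(t,x)$, and let $a=b(y,u)$. For $s\in[t,t+\tau]$, \eqref{DP} gives
\[
\E\int_t^s\L\le V(t,x)-\E V(s,y(s))+r\le P_1\E|y(s)-x|-\E f(s,y(s))+Cr .
\]
Moreover $\E|y(s)-x|\le\E\int_t^s|a|+\sqrt{2n}\,r$. By superlinearity, for each $k>0$ there is $d_k$ such that $\L\ge(P_1+k)|a|-d_k$. Hence
\begin{equation}\label{nearmax}
\E f(s,y(s))+k\,\E\int_t^s|a|\le(C_1+d_k\lambda)r,
\end{equation}
with $C_1$ independent of $k$ and $\lambda$. We fix $k=2C_0(C_1+1)/c_0$, and then $\lambda$ so small that also $d_k\lambda\le1$. This gives $C_0\,\E\int_t^{t+\tau}|a|\le c_0r/2$.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:occ} to a cube of side $r$ containing $x$. By \eqref{half}, the expected time spent by $(s,y(s))$ in $\{v\le2C_\lambda\eps\}$ during $[t,t+\tau]$ is at least $c_0\tau/2$. On that set $f\ge v(t,x)-2C_\lambda\eps$. Integrating \eqref{nearmax} in $s$, we obtain
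\[
\frac{c_0}2\big(v(t,x)-2C_\lambda\eps\big)\le(C_1+1)r .
\]
Thus $v(t_0,\cdot)\le v_*\le v(t,x)+r\le C\eps$.
\end{proof}

\begin{corollary}[\textbf{Vanishing noise with oscillating coefficients}]
Let $\eps_j\to0$, and let $(b_j,\sigma_j,\L_j,g_j)$ satisfy the assumptions of Theorem~\ref{th:space} with the same constants and the same $\Psi$ and $\Theta$. Then a subsequence of the value functions converges, locally uniformly on $[0,T)\times\R^n$, to a locally Lipschitz function.
\end{corollary}

\begin{proof}
On $[0,T']\times\R^n$, the $j$-th value function is within $C\eps_j$ of the corresponding $\widetilde V$. The latter functions are equibounded and equi-Lipschitz. Apply the Arzel\`a--Ascoli theorem and a diagonal argument.
\end{proof}

\section{Uniform boundedness of the optimal controls}

At distances smaller than $\eps$ the noise is dominant, and a classical estimate applies \cite[Chapter V]{LSU}.
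\begin{itemize}
\item[(F4)] Let $A$ be Lipschitz and uniformly elliptic. Let $v$ be bounded and belong to $W^{1,2}_{p,\rm loc}([0,1)\times\{|z|<1\})$ for all $p<+\infty$. If $|\partial_sv+\tr(A(z)\nabla^2v)|\le C(1+|\nabla v|^2)$ a.e., then $|\nabla v(0,0)|$ is bounded in terms of $n$, $C$, $\sup|v|$ and the bounds on $A$.
\end{itemize}

\begin{theorem}[\textbf{Uniform boundedness of the optimal controls}]\label{th:control}
Assume (S), (U$_\Psi$), (L) and the following conditions:
\begin{enumerate}
\item[a)] $\L(s,y,u)\ge\alpha|u|^2$;
\item[b)] $\sigma=\sigma(y)$ is Lipschitz, with rank at most $\theta/\eps$.
\end{enumerate}
Let $T'<T$. There is $C$, depending only on the data and on $T'$, such that $V_\eps$ is $C$-Lipschitz on $[0,T']\times\R^n$ for all $\eps\in(0,1]$. Moreover, every pair for (P$^\eps_{t,x}$) with $t\le T'$ satisfies
\begin{equation}\label{excess}
\E\int_t^{T'}|u|^2\,\one_{\{|u|>C\}}\,ds\le\frac2\alpha\big(J_t(y,u)-V_\eps(t,x)\big).
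\end{equation}
In particular, every optimal control satisfies $|u_*(s)|\le C$ almost surely, for a.e.\ $s\in[t,T']$.
\end{theorem}

\begin{remark} The functions $\L$ and $b$ are still only Borel in $(y,u)$. Assumption b) allows $\sigma(y)=\sigma_1(y/\eps)$ with $\sigma_1$ Lipschitz.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:control}]
Let $A=\sigma\sigma^\top$ and
\[
H(s,y,\xi):=\sup_u\{-b(y,u)\cdot\xi-\L(s,y,u)\}.
\]
Define $H_N$ in the same way with the restriction $|u|\le N$, where $N\ge\sup_y|\hat u(y,0)|$. Then $-\Psi(0)\le H_N\le H\le C(1+|\xi|^2)$. On each bounded set of $\xi$ we have $H_N=H$ for large $N$.

\emph{Step 1: $V$ is a strong solution.} In this standard step $\eps$ is fixed. Let $(\mathcal P_s)$ be the semigroup of the diffusion without drift, which satisfies $\|\nabla\mathcal P_sf\|_\infty\le C_\eps s^{-1/2}\|f\|_\infty$. Since $H_N$ is Lipschitz in $\xi$, the contraction principle gives a bounded solution of
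\[
V_N(s)=\mathcal P_{T-s}g-\int_s^T\mathcal P_{\rho-s}H_N(\rho,\cdot,\nabla V_N(\rho))\,d\rho
\]
with $\sqrt{T-s}\,\nabla V_N$ bounded. It belongs to $W^{1,2}_{p,\rm loc}([0,T)\times\R^n)$ for all $p<+\infty$. By martingale convergence, $V_N(s,y(s))\to g(y(T))$ a.s.\ as $s\to T$ along the diffusion without drift. By Girsanov's theorem, the same holds along every pair with a bounded control. The It\^o--Krylov formula \cite[\S2.10]{Kbook} and a measurable selection of almost maximizers in $H_N$ then show that $V_N$ is the infimum of $J_t$ over the pairs with $|u|\le N$.

We claim that $V_N\downarrow V$. Take a pair of finite cost, and switch to the feedback $\hat u(y,0)$ when $\int\L$ reaches $k$. The cost converges to the original one as $k\to+\infty$, since $g$ is bounded and the probability of switching tends to $0$. We may thus assume that $\int_t^T\L$, and hence $\int_t^T|b|^2$, is bounded by a constant. Now replace $u$ with $\hat u(y,0)$ where $|u|>N$. Girsanov's theorem turns the same process $y$ into a trajectory for the new control, under a probability that tends to the original one in total variation. The costs converge by dominated convergence, which proves the claim.

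By (F4), the gradients $\nabla V_N$ are locally bounded, uniformly in $N$. The linear $W^{1,2}_p$ estimates allow us to pass to the limit. Thus $V\in W^{1,2}_{p,\rm loc}([0,T)\times\R^n)$ for all $p<+\infty$, and
\[
\partial_sV+\eps\tr(A\nabla^2V)=H(s,y,\nabla V)\quad\text{a.e.}
\]

\emph{Step 2: the gradient bound.} Let $\rho^2=\min\{1,(T-T')/2\}$. For $t\le T'$ and $x\in\R^n$, set
\[
v(s,z):=\frac{V(t+\rho^2\eps s,\ x+\rho\eps z)-V(t,x)}{\rho\eps}.
\]
By Theorems~\ref{th:time} and \ref{th:space}, $v$ is bounded on $[0,1)\times\{|z|<1\}$ independently of $\eps$. By b), it satisfies the assumptions of (F4) with constants independent of $\eps$. Hence $|\nabla V(t,x)|\le C$.

\emph{Step 3: the controls.} Let $(y,u)$ have finite cost. Then $\int|b|^2<+\infty$ a.s., so the law of $y$ is absolutely continuous with respect to that of the diffusion without drift, and the It\^o--Krylov formula applies. Together with \eqref{DP}, it gives
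\[
\E\int_t^{T'}\big(H(s,y,\nabla V)+b(y,u)\cdot\nabla V+\L(s,y,u)\big)ds\le J_t(y,u)-V(t,x).
\]
The integrand is nonnegative. By Step 2 it is also at least $\alpha|u|^2-C(1+|u|)$, which exceeds $\alpha|u|^2/2$ for large $|u|$. This proves \eqref{excess}.
\end{proof}

\section{Optimality of Condition (L)}

Suppose that $\eps=0$, $b(y,u)=u$ and $\L$ is autonomous. The conclusion of Theorem~\ref{th:time} then holds for every $\Psi$: one loses a time $h$ by waiting, and saves it by doubling the speed on a set of measure $2h$ where the speed is moderate. With noise, (L) cannot be weakened.

\begin{theorem}[\textbf{Necessity of (L)}]\label{th:sharp}
Let $\Psi$ be nondecreasing, with $\Psi(r)\ge1+r^3$, and suppose that (L) fails. Let $n=m=6$, $T=1$, $b(y,u)=u$ and $\sigma=\mathrm{Id}$. There are $\alpha,C_*>0$, a bounded Borel function $g$ and an autonomous Borel Lagrangian with
\begin{equation}\label{twoside}
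\alpha(1+|u|)\le\L(y,u)\le C_*\Psi(|u|),
\end{equation}
such that
\[
\sup\Big\{\frac{V_\eps(h,y)-V_\eps(0,y)}h:\ 0<\eps\le1,\ 0<h\le\frac12,\ y\in\R^6\Big\}=+\infty .
\]
\end{theorem}

\begin{remark} In the example, the trajectory races at an increasing speed to meet a deadline, so that time is very valuable. A deterministic race of this kind would be too long to have a bounded cost. Here the trajectory stays close to a very thin set, and the race ends when that set is hit. This keeps the expected cost bounded. The thin set acts as a discount factor, like the small holes of Cioranescu -- Murat \cite{CM}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We write $y=(x,w,z)\in\R\times\R\times\R^4$. Given $Q\ge1$, we first construct a problem with a difference quotient of order $Q$. We shall choose small numbers $\eta,h,\eps\in(0,1/2)$ and a large number $N$, in this order. In this proof $C,C_1,C_2$ are absolute constants. The symbols $O(\eps)$ and $o(1)$ refer to $\eps\to0$ with $Q,\eta,h$ fixed, and do not depend on $N$.

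\emph{Step 1: the race.} Let $\underline c(x):=\inf\{r\ge1:\Psi(r)\ge Q^2e^{2x}\}$. Since (L) fails,
\[
\int_0^\infty\frac{dx}{\underline c(x)}=\int_1^\infty|\{x>0:\underline c(x)\le r\}|\,\frac{dr}{r^2}\ge\int_1^\infty\Big(\frac12\log\Psi(r)-\log Q\Big)\frac{dr}{r^2}=+\infty .
\]
Take a smooth function $c$ with $\underline c(x)\le c(x)\le\underline c(x+1)$. Set $\mathcal T(x):=\int_0^x1/c$, and fix $X$ with $\mathcal T(X)>2$. Choose smooth functions $G$ and $\omega$, bounded together with their derivatives, such that:
\begin{itemize}
\item $G(x)=Qe^x$ for $x\le X$, and $0\le G'\le G$;
\item $0\le\omega\le h$, $0\le\omega'\le1$, $\omega(-h)=0$, $\omega(0)\ge h/2$, and $\omega'$ has compact support.
\end{itemize}
For $s\in[0,1]$, set $f(s,x):=G(x)\,\omega(\mathcal T(x)-s)$. Then $0\le f\le h\sup G$, which is at most $1$ for small $h$. Moreover $f_{xx}$ is bounded, and
\begin{equation}\label{f1}
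f(0,0)\ge\frac{Qh}2,\qquad f(h,0)=0,\qquad f_s\le0,\qquad f_s+cf_x=cf\ \text{ for }x<X .
\end{equation}
If $|u|>c(x)$, then $G(x)\le Qe^x\le\Psi(|u|)^{1/2}$. Hence, for every $u\in\R^6$,
\begin{equation}\label{f2}
f_s+u_1f_x=u_1G'\omega+G\omega'\Big(\frac{u_1}c-1\Big)\le|u|+|u|\,\Psi(|u|)^{1/2}\le2\Psi(|u|).
\end{equation}

\emph{Step 2: the thin set.} We define the following functions of $z$:
\[
R:=\sqrt{|z|^2+\eps^4},\qquad\psi:=\frac{\eps^2}R\in(0,1],\qquad\varrho:=\arctan R,\qquad\phi:=1+\varrho-2\psi .
\]
With $k:=|\nabla R|^2=1-\psi^2$, we have
\[
\Delta R=\frac{4-k}R,\qquad|\nabla\psi|\le\Big(\frac\eps R\Big)^2,\qquad-\eps\Delta\psi=(4-3k)\Big(\frac\eps R\Big)^3 .
\]
Fix $C^2$ functions $\zeta,\beta,\chi$ of $w$, bounded together with their first two derivatives, such that:
\begin{itemize}
\item $0\le\zeta\le1$, $\zeta=1$ on $[-1,1]$, $\zeta$ is supported in $(-2,2)$, and $0\le\zeta'\le2$ for $w\le1$;
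\item $\beta'\ge1+4|\zeta'|$ on $[-2,2]$;
\item $\chi\ge0$, and $\chi(w)=(1-w)_+^{12}$ for $w\ge-2$, so that $\chi'\le-4\chi$ there.
\end{itemize}
Let $j$ be smooth and nondecreasing, with $j\ge\eta/2$ and $j(r)=r$ for $r\ge\eta$. Set
\[
U_0:=\zeta\,(\varrho-4\psi)-\beta,\qquad\Phi:=\chi\;j\big(1+\zeta(\varrho-2\psi)\big),\qquad U:=U_0-f\Phi .
\]
These three functions are bounded by $C$, and $\partial_wU_0\le-1$ for $|w|\le2$. Let $Z:=\zeta\,(\eps/R)^3$. Since $\zeta\eps/R\le1+Z$ and $\eps|\zeta\nabla\psi|^2\le Z$, we have
\begin{align*}
\eps\Delta U_0&\ge4Z-C,&|\nabla U_0|&\le C(1+Z^{2/3}),\\
\eps|\Delta\Phi|&\le C_\eta(1+Z),&|\nabla\Phi|&\le C_\eta(1+Z^{2/3}).
\end{align*}
We take $h$ so small that $C_\eta f\le1$, and $\eps$ so small that $\eps|f_{xx}|\le1$. By \eqref{f2}, Young's inequality and $\Psi(r)\ge1+r^3$, every $u$ satisfies
\begin{equation}\label{anyu}
(\partial_s+\eps\Delta+u\cdot\nabla)U\ge3Z-C|u|Z^{2/3}-C\Psi(|u|)\ge-C_2\Psi(|u|).
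\end{equation}
The same inequality holds for $U_0$.

\emph{Step 3: a cheap feedback.} Let
\[
\Omega:=\{|x|<X,\ |w|<1,\ R<1,\ \phi>\eta\}.
\]
We define a bounded Borel vector field $a$ by
\[
a:=\begin{cases}(c(x),0,a_z)&\text{in }\Omega,\\ (0,N,0)&\text{in }\{|w|<2\}\setminus\Omega,\\ 0&\text{in }\{|w|\ge2\},\end{cases}
\]
and we write $\mathcal G:=\eps\Delta+a\cdot\nabla$. Here $a_z$ is the multiple of $z$ for which $\mathcal G\phi=-c\phi$ in $\Omega$.

Let primes on $\phi$ and $\varrho$ denote derivatives with respect to $R$. In $\Omega$ we have $\psi<0.9$, so that $k\ge1/6$. We also have $1/2\le\varrho'\le1$, $\phi'=\varrho'+2(\eps/R)^2$ and $0\le-\phi''\le2\phi'/R$. The equation for $a_z$ reads
\[
\eps\Delta R+a_z\cdot\nabla R=\mathcal GR=-\frac{c\phi+\eps k\phi''}{\phi'} .
\]
It follows that, in $\Omega$,
\begin{equation}\label{az}
a_z\cdot z\le0,\qquad|a|\le C\Big(c+\frac\eps R\Big),
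\end{equation}
and that
\[
\mathcal G\varrho=\varrho'\,\mathcal GR+\eps k\varrho''\ge-c\phi+k\,\frac{2(\eps/R)^3}{1+2(\eps/R)^2}-C\ge-c\phi+\frac\eps{6R}-C .
\]
Since $U_0=2\phi-\varrho-2-\beta$ in $\Omega$, we obtain $-\mathcal GU_0\ge c\phi+\eps/(6R)-C$ there. At the points of $\Omega$ where $\phi<1/2$ we have $\psi>1/4$, so $\eps/R>1/(4\eps)\ge c$ if $\eps$ is small. Therefore
\[
-\mathcal GU_0\ge\frac1{12}\Big(c+\frac\eps R\Big)-C\quad\text{in }\Omega .
\]
In $\{|w|<2\}\setminus\Omega$ we have $-\mathcal GU_0\ge N/2$ if $N$ is large. In $\{|w|\ge2\}$ we have $|\mathcal GU_0|\le C$. In view of \eqref{az}, there are absolute constants $\alpha\in(0,1/2]$ and $C_1$ such that $C_1-\mathcal GU_0\ge\alpha(1+|a|)$ everywhere. With $C_*:=1+C_1+C_2$, we define
\[
\L(y,u):=\begin{cases}C_1-\mathcal GU_0(y)&\text{if }u=a(y),\\ C_*\Psi(|u|)&\text{otherwise,}\end{cases}\qquad g:=U(1,\cdot).
\]
Then $|g|\le C$, and \eqref{twoside} holds, its upper bound being a consequence of \eqref{anyu} for $U_0$.

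\emph{Step 4: a lower bound for the value.} We claim that
\begin{equation}\label{fPhi}
(\partial_s+\mathcal G)(f\Phi)=O(\eps)\ \text{ in }\Omega,\qquad(\partial_s+\mathcal G)(f\Phi)\le O(\eps)\ \text{ everywhere}.
\end{equation}
In $\Omega$ we have $\Phi=\chi\phi$, and the claim follows from \eqref{f1} and $\mathcal G\phi=-c\phi$. For $w\ge1$ we have $\Phi=0$. For $w\le-2$ we have $\Phi=\chi$ and $a=0$, and we use $f_s\le0$.

It remains to consider the points outside $\Omega$ with $-2<w<1$. There
\[
\partial_w\Phi=\chi'j+\chi j'\zeta'(\varrho-2\psi).
\]
The last term can be positive only if $\varrho>2\psi$. In that case $j\ge1$ and $j'=1$, so the term is at most $\pi\chi\le\frac45|\chi'|j$. Thus $\partial_w\Phi\le-\eta|\chi'|/10$. On the other hand, $\eps\Delta\Phi\le C\eps+C_{\eps,\eta}|\chi'|$. For large $N$ we get $\mathcal G\Phi\le C\eps$, and \eqref{fPhi} follows since $f_s\le0$.

Let $\widetilde U:=U+C_1(1-s)$. By \eqref{anyu} when $u\ne a(y)$, and by \eqref{fPhi} when $u=a(y)$,
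\[
(\partial_s+\eps\Delta+u\cdot\nabla)\widetilde U+\L(y,u)\ge-O(\eps).
\]
It\^o's formula gives $V_\eps\ge\widetilde U-O(\eps)$. Let $\bar y=(0,0,\bar z)$ with $|\bar z|=\eps$. Then $\bar y\in\Omega$ and $\Phi(\bar y)=1+O(\eps)$. Since $f(h,0)=0$,
\begin{equation}\label{lower}
V_\eps(h,\bar y)\ge U_0(\bar y)+C_1(1-h)-O(\eps).
\end{equation}

\emph{Step 5: an upper bound for the value.} Let $y(\cdot)$ follow the feedback $a$ from $(0,\bar y)$. It\^o's formula for $U_0$ gives
\[
V_\eps(0,\bar y)\le U_0(\bar y)+C_1-\E(f\Phi)(1,y(1)).
\]
Let $\vartheta$ be the minimum of $1$ and the exit time from $\Omega$. By \eqref{f1} and \eqref{fPhi},
\[
\E(f\Phi)(\vartheta,y(\vartheta))\ge\frac{Qh}2-O(\eps).
\]
Up to time $\vartheta$, the process $w$ has no drift, $\mathcal T(x(s))-s$ has drift $O(\eps)$, and $|z|^2$ has drift at most $8\eps$ by \eqref{az}. Their martingale parts have variance $O(\eps)$. The probability of leaving $\Omega$ before time $1$ through $|x|=X$, $|w|=1$ or $R=1$ is therefore $o(1)$.

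On the remaining part of the boundary, $\phi=\eta$ and $f\Phi\le C\eta h\sup G$. We choose $\eta$ so that this is at most $Qh/8$; this choice does not involve $h$. Since $f\Phi\ge0$, we obtain
\[
\E(f\Phi)(1,y(1))\ge\frac{3Qh}8-o(1).
\]
Comparing with \eqref{lower}, we find for small $\eps$
\begin{equation}\label{jump}
V_\eps(h,\bar y)-V_\eps(0,\bar y)\ge\Big(\frac Q4-C_1\Big)h .
\end{equation}

\emph{Step 6: a single problem.} Consider two problems with the same $\eps$ that satisfy \eqref{twoside} and $|g|\le C$, and whose Lagrangians and final costs agree on the closed ball of centre $\bar y$ and radius $1/h$. For either problem, a $1$-optimal pair starting from $\bar y$ has $\E\int|u|\le C'$, where $C'$ denotes constants depending only on $\Psi(0)$. It thus reaches the boundary of the ball with probability at most $C'h$. By \eqref{DP}, applied at that hitting time, the two value functions differ at $\bar y$ by at most $C'h$, at all times.

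Now perform the construction for $Q=1,2,\dots$, and translate the problems so that the corresponding balls are disjoint. On each ball take the corresponding $\L$ and $g$. Elsewhere set $\L=C_*\Psi(|u|)$ and $g=0$. For every $Q$, the resulting problem satisfies \eqref{jump}, with $C_1+2C'$ in place of $C_1$, for the corresponding $\eps$, $h$ and $\bar y$. This proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AAB} L. Ambrosio, O. Ascenzi, G. Buttazzo, Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands, \emph{J. Math. Anal. Appl.} 142 (1989).
\bibitem{AT} S. N. Armstrong, H. V. Tran, Viscosity solutions of general viscous Hamilton--Jacobi equations, \emph{Math. Ann.} 361 (2015).
\bibitem{BBL} S. Benachour, M. Ben-Artzi, Ph. Lauren\c cot, Sharp decay estimates and vanishing viscosity for diffusive Hamilton--Jacobi equations, \emph{Adv. Differential Equations} 14 (2009).
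\bibitem{BM} P. Bettiol, C. Mariconda, Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem, arXiv:2201.06158.
\bibitem{CC} P. Cannarsa, P. Cardaliaguet, H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi equations, \emph{Comm. Pure Appl. Math.} 63 (2010).
\bibitem{CS} P. Cardaliaguet, L. Silvestre, H\"older continuity to Hamilton--Jacobi equations with superquadratic growth in the gradient and unbounded right-hand side, \emph{Comm. Partial Differential Equations} 37 (2012).
\bibitem{CM} D. Cioranescu, F. Murat, Un terme \'etrange venu d'ailleurs, in \emph{Nonlinear Partial Differential Equations and their Applications, Coll\`ege de France Seminar II}, Pitman, 1982.
\bibitem{CG} M. Cirant, A. Goffi, Lipschitz regularity for viscous Hamilton--Jacobi equations with $L^p$ terms, \emph{Ann. Inst. H. Poincar\'e C} 37 (2020).
\bibitem{Clarke} F. H. Clarke, An indirect method in the calculus of variations, \emph{Trans. Amer. Math. Soc.} 336 (1993).
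\bibitem{CV} F. H. Clarke, R. B. Vinter, Regularity properties of solutions to the basic problem in the calculus of variations, \emph{Trans. Amer. Math. Soc.} 289 (1985).
\bibitem{Criens} D. Criens, Stochastic optimal control problems with measurable coefficients and unbounded drift, arXiv:2404.17236.
\bibitem{DMF} G. Dal Maso, H. Frankowska, Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton--Jacobi equations, \emph{Appl. Math. Optim.} 48 (2003).
\bibitem{dF} F. de Feo, Stochastic optimal control with measurable coefficients and applications, arXiv:2502.02352.
\bibitem{DPT} M. F. Djete, D. Possama\"{\i}, X. Tan, McKean--Vlasov optimal control: the dynamic programming principle, \emph{Ann. Probab.} 50 (2022).
\bibitem{ET} N. El Karoui, X. Tan, Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems, arXiv:1310.3364.
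\bibitem{Evans} L. C. Evans, Adjoint and compensated compactness methods for Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010).
\bibitem{Kbook} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{K12} N. V. Krylov, Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients, \emph{Discrete Contin. Dyn. Syst. Ser. B} 17 (2012).
\bibitem{KS} N. V. Krylov, M. V. Safonov, An estimate of the probability that a diffusion process hits a set of positive measure, \emph{Soviet Math. Dokl.} 20 (1979).
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LN} O. Ley, V. D. Nguyen, Lipschitz regularity results for nonlinear strictly elliptic equations and applications, \emph{J. Differential Equations} 263 (2017).
\bibitem{LY} \emph{Li--Yau inequalities on Dirichlet spaces}, preprint, arXiv:2612.09973.
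\bibitem{Lions} P.-L. Lions, Regularizing effects for first-order Hamilton--Jacobi equations, \emph{Applicable Anal.} 20 (1985).
\bibitem{Savin} O. Savin, Small perturbation solutions for elliptic equations, \emph{Comm. Partial Differential Equations} 32 (2007).
\bibitem{Wang} L. Wang, On the regularity theory of fully nonlinear parabolic equations I, II, \emph{Comm. Pure Appl. Math.} 45 (1992).
\end{thebibliography}
\end{document}
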